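# Linear Equivariant Networks Converge to Local Minimizers of the Fourier Schatten Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear group equivariant convolutional networks (G-CNNs) are a basic model of how built-in symmetry interacts with training. Lawrence, Georgiev, Dienes and Kiani showed that, if the loss vanishes and both the iterates and the gradients converge in direction, gradient descent on an $L$-layer linear G-CNN reaches a *stationary point* of a margin problem for the $2/L$-Schatten norm in Fourier space. We determine which stationary points are reached. For every finite group and almost every separable dataset, every run that fits the data converges in direction. Outside a null set of initializations, its limit is a *strict local minimizer*. Conversely, every local minimizer attracts an open set of initializations. With $n$ training points, the ranks of the learned Fourier coefficients therefore sum to at most $2n$, whatever the size of the group. For two layers and small steps no assumption on the run is needed: almost every initialization leads to the unique *global* minimizer of the Fourier nuclear norm. The main tool is a saddle avoidance theorem for trajectories that diverge to infinity, valid for all homogeneous polynomial models.

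## 1 Introduction

An overparameterized classifier can fit its training set in many ways, and the training algorithm decides which one is returned. For linear models under the exponential loss, gradient descent selects the maximum margin separator (Soudry et al., 2018). Factoring the predictor into layers changes the selection. For $L$-layer linear convolutional networks, Gunasekar et al. (2018) connected it to the $2/L$ quasi-norm of the discrete Fourier transform.

G-CNNs (Cohen and Welling, 2016) replace translations by an arbitrary group, whose Fourier coefficients are matrices. Lawrence et al. (2022) identified the corresponding regularizer as the $2/L$-Schatten norm. Under three convergence assumptions, and a fourth when $L=2$, they proved that the learned predictor is a first-order stationary point of the associated margin problem. Stationarity alone does not explain a preference for low rank. With one training point and $L\ge3$, there are already stationary points all of whose Fourier coefficients are invertible (Section 6).

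**Our Contributions:** We replace stationarity by strict local optimality, and show that this description of the typical limits is exact. We prove the directional convergence of the iterates and gradients, as well as the extra condition for $L=2$. The one remaining hypothesis, that the run fits the data, can be checked at a single iteration. For small steps we remove it too when $L=2$ or the group is abelian.

**New Technical Ingredients:** Standard saddle avoidance arguments linearize gradient descent at a fixed point. Here the iterates diverge, and the weights that the loss puts on the examples evolve on a faster time scale than the direction of the parameters. We compare two trajectories, treating the differences of their *unnormalized* margins as extra coordinates. In these coordinates a cone is preserved on both time scales, and trajectories whose difference lies in it must separate. A transversality argument on sets of fixed Fourier rank then shows that, for generic data, every limit which escapes this instability is a strict local minimizer.

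**Theorem 1 (main result; informal).** *Train an $L$-layer full-width linear G-CNN by gradient descent on the exponential loss, using $n$ generic separable examples. For almost every initialization from which the data are fitted, the predictor converges in direction to a strict local minimizer of*
$$\min_\beta\ \|\widehat\beta\|^{(S)}_{2/L}\quad\text{s.t.}\quad y_i\langle x_i,\beta\rangle\ge1\quad\forall i\in[n].\tag{1}$$
*Every local minimizer is reached from an open set of initializations and satisfies $\sum_\rho\operatorname{rank}\widehat\beta(\rho)\le2n$. For $L=2$ and small steps, the data are fitted almost surely, and the limit is the unique global minimizer.*

Sections 2–4 cover earlier work, notation and background. Section 5 states the results and outlines the argument. Section 6 shows by example that they are sharp, and Section 7 lists what remains open. Complete proofs are in Appendix A.

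## 2 Related Work

The closest work is Lawrence et al. (2022), which builds on the commutative analyses of Gunasekar et al. (2018) and Yun et al. (2021). All three obtain stationary points, assuming that the gradient converges in direction. The revised version of Yun et al. leaves the removal of that assumption open. Chen and Zhu (2023) study steerable networks, a different linear equivariant architecture.

For general homogeneous networks, Lyu and Li (2020) showed that limit directions are KKT points of the margin problem in parameter space. Directional convergence was proved by Ji and Telgarsky (2020) for gradient flow and by Cai et al. (2025) for gradient descent. Our Lemmas A.1 and A.2 are versions of these results, with short proofs that allow variable steps.

These conclusions are all of first order. Vardi et al. (2022) obtained optimality for certain networks without weight sharing. They also showed that the limit need not be a local optimum for linear diagonal networks or networks with shared weights. Their linear counterexamples use particular initializations, and they ask whether the failure persists under random initialization. For linear G-CNNs and generic data, we show that it does not. Moroshko et al. (2020) observed numerically that deep diagonal networks reach different local minima from different initializations. Chizat and Bach (2020) proved global optimality at infinite width under convergence assumptions.

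Avoidance of finite strict saddles is classical (see Lee et al., 2019), and Davis and Drusvyatskiy (2022) extend it to nonsmooth problems. A recent preprint (arXiv:2612.13581) uses an expansion argument to obtain weighted nuclear norm minimization for a sharpness flow arising from label noise in matrix sensing. These results do not concern diverging trajectories. We also adapt three ideas from optimization: generic optimality conditions (Spingarn and Rockafellar, 1979), second-order certificates for factorized problems (Burer and Monteiro, 2003), and the dimension count of Barvinok (1995) and Pataki (1998).

## 3 Notation

We write $\widehat G$ for a complete set of unitary irreducible representations (irreps) of a finite group $G$, and $d_\rho$ for the dimension of $\rho$. The Frobenius–Schur indicator $\nu_\rho$ is $1$, $0$ or $-1$ according as $\rho$ is of real, complex or quaternionic type. For a real matrix, $|A|=(A^TA)^{1/2}$. The Schatten (quasi-)norm $\|A\|_p^{(S)}$ is the $\ell_p$ (quasi-)norm of the singular values. "Null" and "almost every" refer to Lebesgue measure. For datasets, the labels are fixed and the inputs vary. The letters $c,C$ denote positive constants that may change from line to line.

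## 4 Background on Group Algebras and G-CNNs

Inputs and filters are functions $G\to\mathbb R$. With cross-correlation $(f\star w)(u)=\sum_vf(uv)w(v)$, the network computes
$$\operatorname{NN}(x)=\langle x\star w_1\star\cdots\star w_{L-1},\,w_L\rangle=\langle x,\beta\rangle .$$
The Fourier coefficients of $f$ are $\widehat f(\rho)=\sum_uf(u)\rho(u)$, and $\widehat f=\bigoplus_\rho\widehat f(\rho)^{\oplus d_\rho}$.

It is convenient to use a real form of $\widehat f$. Let $\pi$ be the left regular representation, and put $\pi(f)=\sum_uf(u)\pi(u)$. This matrix is unitarily equivalent to $\widehat f$, and $\pi(f\star w)=\pi(f)\pi(w)^T$. The matrices $\pi(f)$ form a real algebra $\mathcal A$ that contains $I$ and is closed under transposition. With $\tau=\operatorname{tr}/|G|$, the map $f\mapsto\pi(f)$ is an isometry for $\langle A,A'\rangle=\tau(A^TA')$.

Set $W_l=\pi(w_l)$, $X_i=y_i\pi(x_i)$ and $\theta=(W_1,\dots,W_L)$. The predictor and the margins become
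$$\pi(\beta)=\mathcal P(\theta):=W_L\cdots W_1,\qquad q_i(\theta):=y_i\operatorname{NN}(x_i)=\langle X_i,\mathcal P(\theta)\rangle .$$
Up to an increasing transformation of the objective, problem (1) is
$$\min_{B\in\mathcal A}\ \Phi(B):=\tfrac L2\,\tau\big(|B|^{2/L}\big)\quad\text{s.t.}\quad\langle X_i,B\rangle\ge1\quad\forall i.\tag{2}$$

## 5 Main Results

Let $\mathcal L(\theta)=\sum_ie^{-q_i(\theta)}$. A *run* is a sequence $\theta_{t+1}=\theta_t-\eta_t\nabla\mathcal L(\theta_t)$, and $\beta_t$ denotes its predictor. The steps are fixed in advance. They are *admissible* if $0<\eta_t\le\bar\eta$ for some $\bar\eta$ and $\sum_t\eta_t=\infty$.

**Definition 5.1.** A run *fits* if $\inf_t(1+\|\theta_t\|)^{2L}\mathcal L(\theta_t)=0$.

By Lemma A.1, it is enough that this quantity fall once below a threshold depending only on the data, $L$ and $\bar\eta$.

### 5.1 Local and global optimality

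**Theorem 5.2.** *Let $G$ be a finite group and $L\ge2$. The following hold for almost every separable dataset and every admissible step sequence.*

1. *In every fitting run the loss tends to zero, and both $\theta_t$ and the gradient of the loss with respect to $\beta$ converge in direction. The limit $\beta^\infty=\lim_t\beta_t/\min_iy_i\langle x_i,\beta_t\rangle$ exists.*
2. *Outside a null set of initializations, the limit $\beta^\infty$ of a fitting run is a strict local minimizer of (1). If $L=2$, it is the unique global minimizer.*
3. *Problem (1) has finitely many local minimizers. Each equals $\beta^\infty$ for a nonempty open set of initializations.*
4. *For every local minimizer $\beta$, the ranks $k_\rho=\operatorname{rank}\widehat\beta(\rho)$ satisfy*
$$\sum_{\rho\in\widehat G}k_\rho\ \le\ \sum_{\rho\in\widehat G}k_\rho(k_\rho+\nu_\rho)\ \le\ 2n.\tag{3}$$

*Remark.* Lawrence et al. assume, among other things, that the loss vanishes and that the iterates converge in direction with positive margin. Then $\|\theta_t\|\to\infty$ and eventually $\mathcal L(\theta_t)\le ne^{-c\|\theta_t\|^L}$, so the run fits. The gradients are also bounded, which forces $\sum\eta_t=\infty$. The hypotheses of Theorem 5.2 are therefore implied by theirs.

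The dynamical part of the proof uses only homogeneity. Consider the problem in parameter space,
$$\min_\theta\ \tfrac12\|\theta\|^2\quad\text{s.t.}\quad q_i(\theta)\ge1\quad\forall i.\tag{4}$$
A feasible $\theta$ with active set $S=\{i:q_i(\theta)=1\}$ is a *KKT point* if $\theta=\sum_{i\in S}\lambda_i\nabla q_i(\theta)$ with all $\lambda_i\ge0$. It is *regular* if these gradients are linearly independent and $\lambda_i>0$ for all $i\in S$. A regular KKT point is a *saddle* if it violates the second-order necessary condition
$$\sum_{i\in S}\lambda_i\nabla^2q_i(\theta)[\zeta,\zeta]\le\|\zeta\|^2\quad\text{whenever }\zeta\perp\nabla q_i(\theta)\text{ for all }i\in S.\tag{5}$$

**Theorem 5.3 (saddle avoidance at infinity).** *Let $q_1,\dots,q_n$ be any homogeneous polynomials of degree $L\ge2$, and fix admissible steps. Every fitting run converges in direction to a KKT point of (4). If that point is regular, the weights $e^{-q_i(\theta_t)}/\mathcal L(\theta_t)$ converge. The initializations whose run fits and converges in direction to a saddle form a null set.*

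The proof of Theorem 5.2 has three steps.

1. We prove Theorem 5.3 (Appendices A.1 and A.2).
2. We show that for generic data all KKT points are regular, and nondegenerate among predictors of the same rank (Appendix A.3).
3. We show that (5) then implies strict local optimality in (2) (Appendix A.4). For $L\ge3$, the reason is that a new singular value $s$ costs $s^{2/L}\gg s$. For $L=2$, condition (5) yields $\|\sum_i\lambda_iy_i\widehat x_i\|^{(S)}_\infty\le1$. This inequality is the additional assumption of Lawrence et al., who conjectured that it could be derived.

### 5.2 Removing the fitting hypothesis

**Theorem 5.4.** *The following hold for every finite group $G$ and almost every separable dataset.*

1. *Let $L=2$, and let $K$ be a bounded set of initializations. There is $\eta_*>0$ such that, for every constant step $\eta\le\eta_*$, almost every initialization in $K$ gives a fitting run whose limit $\beta^\infty$ is the unique minimizer of (1).*
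2. *Let $L\ge2$, and let $U$ be either of the open sets below. For every compact $K\subset U$ there is $\eta_*>0$ such that all runs from $K$ with admissible steps $\eta_t\le\eta_*$ fit.*
   - *(a) The set where $W_{l+1}^TW_{l+1}\succ W_lW_l^T$ for all $l<L$.*
   - *(b) The full-measure set where $|\widehat w_1(\chi)|,\dots,|\widehat w_L(\chi)|$ are distinct for each one-dimensional irrep $\chi$. In this case we require that some predictor constant on the cosets of $[G,G]$ separates the data.*

The requirement in (b) always holds for abelian $G$. For any $G$, it holds for almost all data when $n\le|G/[G,G]|$. Part 2 follows the conservation-law approach of Yun et al. (2021).

**Infinite groups:** The proofs need only that $\mathcal A$ is a real matrix algebra, containing $I$ and closed under transposition, and that $\tau$ is a positive multiple of the trace. Representation theory enters only to express (3) and in case (b) above. Deep square matrix factorization and diagonal networks are therefore covered as well.

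For a compact group, fix a finite set of irreps closed under complex conjugation. The real functions with Fourier support in this set act on themselves by convolution and form such an algebra. By Plancherel's formula, its trace inner product is the $L^2$ inner product.

**Corollary 5.5.** *Theorem 5.2 and Theorem 5.4(1) hold for real band-limited linear G-CNNs over any compact group, with gradients taken in $L^2(G)$.*

## 6 Examples

Take $L\ge3$ and a single example $x$ with label $1$.

**Stationary points can have full rank.** For almost every $x$, the matrix $X=\pi(x)$ is invertible. Write $X=O|X|$, and put $R=|X|^{-1/(L-2)}$ and $\theta=(R,\dots,R,OR)$. Direct computation gives $\nabla q_1(\theta)=\theta$. The run from $\theta$ stays on a ray and satisfies all three convergence assumptions of Lawrence et al. Its limit is a stationary point of (1) with $k_\rho=d_\rho$ for every $\rho$. By (3), the typical limit is instead supported on one irrep and its conjugate, with rank one (two in the quaternionic case). The null set in Theorem 5.2(2) is therefore necessary.

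**Local cannot be replaced by global.** Let $|G|>1$ and $s=\sum_ux(u)\ne0$. The constant predictor $\beta\equiv1/s$ is a local minimizer. Indeed, adding a small mean-zero function $f$ lowers the required trivial Fourier coefficient by $O(\|f\|)$, but adds at least $c\|f\|^{2/L}$ to $\Phi$. On the open set where $|s|/\|x\|$ is small, the feasible point $x/\|x\|^2$ has a smaller objective. By Theorem 5.2(3), a Gaussian initialization then misses the global minimum with positive probability.

**Uncertainty.** For any $n$, the inequality $|\operatorname{supp}\beta|\sum_\rho d_\rho k_\rho\ge|G|$ of Meshulam (1992) and (3) show that every local minimizer satisfies
$$|\operatorname{supp}\beta|\ge\frac{|G|}{2n\max_\rho d_\rho}.$$
This quantifies the density in real space discussed by Lawrence et al.

## 7 Discussion

For generic data, the predictors that fitting runs select with positive probability are exactly the local minimizers of the Fourier Schatten margin problem. Three limitations remain.

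- **Fitting at greater depth.** For $L\ge3$ and a general non-abelian group, we do not prove that almost every initialization fits. The obstacle is the presence of finite saddles without negative curvature (see Bah et al., 2022).
- **Exceptional data.** Like Lawrence et al., we exclude a null set of datasets. On that set the multipliers need not be unique, and our cone argument need not apply.
- **Other architectures.** Theorem 5.3 covers bounded-width filters and monomial activations. We have not determined when their KKT points are regular.

## A Proofs

### A.1 Convergence in direction

In A.1 and A.2, the $q_i$ are arbitrary homogeneous polynomials of degree $L\ge2$, and the steps are admissible. Put $F=-\log\mathcal L$ and $p_i=e^{-q_i}/\mathcal L$, so that $\nabla F=\sum_ip_i\nabla q_i$. A subscript $t$ denotes evaluation at $\theta_t$. Define
$$r_t=\|\theta_t\|,\quad u_t=\theta_t/r_t,\quad\gamma_t=F_t/r_t^L,\quad h_t=\eta_te^{-F_t}r_t^{L-2},\quad\kappa_t=h_tr_t^L,$$
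$$g_t=\sum_ip_{t,i}\nabla q_i(u_t)=a_tu_t+v_t,\qquad v_t\perp u_t .$$
The update is $\theta_{t+1}=r_t(u_t+h_tg_t)$. If $a_t\ge0$, it gives $\|u_{t+1}-u_t\|\le h_t\|v_t\|$. Since $\sum_ip_iq_i-F$ is the entropy of $p$, Euler's identity yields
$$\gamma_t\le\min_iq_i(u_t)\le\sum_ip_{t,i}q_i(u_t)=a_t/L\le\gamma_t+r_t^{-L}\log n.\tag{A.1}$$
Let $\Omega_\epsilon=\{\theta:(1+\|\theta\|)^{2L}\mathcal L(\theta)<\epsilon\}$.

**Lemma A.1.** *There are constants $\epsilon_0,C_0,c>0$, depending only on the $q_i$ and $\bar\eta$, with the following property. Suppose $\theta_{t_0}\in\Omega_\epsilon$ with $\epsilon\le\epsilon_0$. Put $e_t=\epsilon e^{-(F_t-F_{t_0})/2}$ and $\Gamma_t=\log\gamma_t-C_0e_t$. For $t\ge t_0$,*
$$h_t\le\kappa_t\le4\bar\eta e_t,\qquad\Gamma_{t+1}-\Gamma_t\ge c\,h_t\|v_t\|^2,\qquad\gamma_t\ge e^{-C_0\epsilon}\gamma_{t_0}.$$
*Moreover, $F_t$ and $r_t$ increase to infinity, $\sum h_t=\infty$, and $\gamma_t\to\gamma>0$. In particular, the run fits.*

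*Proof.* Since $\log(1/\epsilon)<F_{t_0}\le Cr_{t_0}^L$, a small $\epsilon_0$ ensures $F_{t_0}\ge4$ and $r_{t_0}\ge1$. Assume inductively that $F_t\ge F_{t_0}$, $r_t\ge1$ and $\gamma_t\ge\gamma_{t_0}/2$. Then $r_t^L\le2r_{t_0}^LF_t/F_{t_0}$. As $F^2e^{-F/2}$ decreases on $[4,\infty)$,
$$h_t\le\kappa_t\le\bar\eta e^{-F_t}r_t^{2L}\le4\bar\eta e_t .$$
The vectors $g_t$ are uniformly bounded. The step therefore stays in the ball of radius $2r_t$, where $\|\nabla^2F\|\le Cr_t^{2L-2}$. Taylor's formula gives
$$\Delta_t:=F_{t+1}-F_t=\kappa_t\|g_t\|^2(1+O(\kappa_t))\in(0,1].\tag{A.2}$$
Since $a_t\ge L\gamma_t>0$, we have $r_{t+1}\ge r_t(1+h_ta_t)$. Using $h_t=\kappa_t\gamma_t/F_t$,
$$\log\frac{F_{t+1}}{F_t}\ge\frac{\kappa_t}{F_t}\|g_t\|^2-C\kappa_t\Delta_t,$$
$$L\log\frac{r_{t+1}}{r_t}\le Lh_ta_t+\frac L2h_t^2\|g_t\|^2\le\frac{\kappa_t}{F_t}a_t^2+C\kappa_t\Delta_t .$$
Subtracting gives $\log(\gamma_{t+1}/\gamma_t)\ge h_t\|v_t\|^2/\gamma_t-Ce_t\Delta_t$. Now $\gamma_t\le C$ and $e_t\Delta_t\le3(e_t-e_{t+1})$, so the inequality for $\Gamma$ holds with a suitable $C_0$. It implies $\gamma_{t+1}\ge e^{-C_0\epsilon}\gamma_{t_0}$, which closes the induction for small $\epsilon_0$.

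If $F_t$ were bounded, (A.2) and $\|g_t\|\ge L\gamma_{t_0}/2$ would bound $\Delta_t$ below by a multiple of $\eta_t$, contradicting $\sum\eta_t=\infty$. Thus $F_t,r_t\to\infty$. Since $\log(r_{t+1}/r_t)\le Ch_t$, we get $\sum h_t=\infty$. Finally, $\Gamma_t$ is nondecreasing and bounded and $e_t\to0$, so $\gamma_t$ has a positive limit. ∎

**Lemma A.2.** *In a fitting run, $u_t$ converges to some $u^*$ with $\min_iq_i(u^*)=\gamma$. There is a probability vector $p^*$, supported in $S=\{i:q_i(u^*)=\gamma\}$, such that*
$$\sum_ip_i^*\nabla q_i(u^*)=au^*,\qquad a=L\gamma.\tag{A.3}$$
*Hence $\gamma^{-1/L}u^*$ is a KKT point of (4), with $\lambda=\gamma^{-2/L}p^*/L$.*

*Proof.* Constants may now depend on the run. Consider the analytic function $\Lambda(u,s)=\sum_is_i^2q_i(u)$ on a product of two unit spheres. At $(u_t,\sqrt{p_t})$ its value is $\Lambda_t=a_t/L\to\gamma$, and its spherical gradient in $u$ is $v_t$. Its spherical gradient in $s$ has squared norm
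$$4\sum_ip_{t,i}(q_i(u_t)-\Lambda_t)^2\le4r_t^{-2L}\sum_ip_{t,i}\log^2p_{t,i}\le4nr_t^{-2L}.$$
The Łojasiewicz inequality on this compact manifold gives $\vartheta\in[\frac12,1)$ such that $|\Lambda-\gamma|^\vartheta\le C\|\nabla\Lambda\|$ wherever $\Lambda$ is near $\gamma$.

The positive sequence $E_t=\log\gamma-\Gamma_t+r_t^{-L}$ decreases to zero. By (A.1) and $e_t=O(r_t^{-L})$, we have $E_t\le C(|\Lambda_t-\gamma|+r_t^{-L})$. Using also Lemma A.1 and $r_{t+1}\ge r_t(1+h_ta_t)$, for large $t$,
$$E_t^\vartheta\le C\big(\|v_t\|+r_t^{-L/2}\big),\qquad E_t-E_{t+1}\ge c\,h_t\big(\|v_t\|^2+r_t^{-L}\big).$$
By concavity,
$$E_t^{1-\vartheta}-E_{t+1}^{1-\vartheta}\ge(1-\vartheta)E_t^{-\vartheta}(E_t-E_{t+1})\ge c\,h_t\|v_t\|.$$
So $\sum h_t\|v_t\|<\infty$, and $u_t$ converges. Since $\sum h_t=\infty$, there is a subsequence along which $v_t\to0$ and $p_t\to p^*$. Passing to the limit in (A.1) and in $g_t=a_tu_t+v_t$ finishes the proof. ∎

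**Lemma A.3.** *If this KKT point is regular, then $p_t\to p^*$.*

*Proof.* Let $D_t=\mathrm{KL}(p^*\|p_t)=\sum_ip_i^*q_i(\theta_t)-F_t+\text{const}$, and put $g^*=au^*$. We have
$$q_i(\theta_{t+1})-q_i(\theta_t)=\kappa_t\big(\langle\nabla q_i(u^*),g_t\rangle+o(1)\big).$$
Also $\langle g^*-g_t,g^*\rangle\to0$, because $a_t\to a$. With (A.2) and (A.3), this gives
$$D_{t+1}-D_t=\kappa_t\big(\langle g^*-g_t,g_t\rangle+o(1)\big)=-\kappa_t\big(\|g_t-g^*\|^2+o(1)\big).$$
The weights outside $S$ tend to zero, so linear independence gives $\|g_t-g^*\|\ge c\|p_t-p^*\|-o(1)$.

Fix $\delta>0$. The function $\mathrm{KL}(p^*\|\cdot)$ is continuous at $p^*$. Hence, for large $t$, $D_t\ge\delta$ implies $D_{t+1}-D_t\le-c_\delta\kappa_t$. Since $\sum\kappa_t=\infty$ and the increments tend to zero, $\limsup D_t\le\delta$. Thus $D_t\to0$, and Pinsker's inequality concludes. ∎

### A.2 Avoidance of saddles

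Fix a saddle, normalized as a pair $(u^*,p^*)$ satisfying (A.3). Let $J$ be the matrix with rows $\nabla q_i(u^*)$, $i\in S$. Put
$$T=\ker J,\qquad H=\sum_ip_i^*\nabla^2q_i(u^*),\qquad A=(\mathrm{pr}_TH-aI)|_T,\qquad P=\operatorname{diag}(p_i^*)_{i\in S}.$$
The quadratic form on the left of (5) is $H/a$, so the symmetric operator $A$ has a positive eigenvalue. Split $T=T_+\oplus T_-$ into its positive and nonpositive spectral subspaces, and let $\alpha>0$ be the least eigenvalue on $T_+$.

Give $\mathbb R^S$ the inner product $z^TPz'$. By regularity, $Q=JJ^TP$ is self-adjoint for it, with least eigenvalue $\mu>0$. Set $M=(2\|JH\|+1)/\mu$.

**Lemma A.4.** *There is $\epsilon>0$ such that the following set $\mathcal B_s$ is null for every $s$. It consists of those $\theta_s$ whose run, started at time $s$, satisfies*
$$\|u_t-u^*\|\le\epsilon,\qquad\|p_t-p^*\|\le\epsilon,\qquad r_t\ge1/\epsilon\qquad\text{for all }t\ge s.$$

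*Proof.* Until the last step, implied constants depend only on the $q_i$, $\bar\eta$ and the saddle. For small $\epsilon$, a run from $\mathcal B_s$ has $\mathcal L(\theta_t)\le ne^{-\gamma r_t^L/2}$. Hence $h_t\le\kappa_t\le\epsilon$, and $\sum h_t=\infty$ by Lemma A.1. Also $g_t=au^*+O(\epsilon)$.

Take two runs $\theta_t,\theta'_t$ from $\mathcal B_s$. Unprimed quantities refer to the first. Define
$$\delta_t=\frac{\theta_t'-\theta_t}{r_t},\qquad\xi_t=\mathrm{pr}_T\delta_t=\xi_t^++\xi_t^-,\qquad z_t=\big(q_i(\theta'_t)-q_i(\theta_t)\big)_{i\in S}.$$
Consider the cone condition
$$\xi_t^+\ne0,\qquad\|\xi_t^-\|\le\|\xi_t^+\|,\qquad\|z_t\|\le\min\{1,M\|\xi_t^+\|\}.\tag{A.4}$$
We assume it at time $t$ and prove it at time $t+1$, omitting the subscript $t$.

*Size of the difference.* For $i\in S$, we have $r'^Lq_i(u')=r^Lq_i(u)+O(1)$, and both values of $q_i$ are $\gamma+O(\epsilon)$. So $r'/r=1+O(\epsilon)$ and $\delta=O(\epsilon)$. By (A.4), $z=O(\|\delta\|)$. Next,
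$$r^{-L}z=\big(q_i(u+\delta)-q_i(u)\big)_{i\in S}=J\delta+O(\epsilon\|\delta\|).$$
Thus $J\delta=O(\epsilon\|\delta\|)$, which gives $\delta=\xi+O(\epsilon\|\delta\|)$ and $\|\delta\|\le4\|\xi^+\|$. Below, $\mathcal E$ denotes any term of size $O(\epsilon\|\xi^+\|)$.

*Difference of the updates.* We can write $\theta'_{t+1}=r(u+\delta+h\tilde g)$, where
$$\tilde g=\sum_i\tilde p_i\nabla q_i(u+\delta),\qquad\tilde p_i=e^{-q_i(\theta')}/\mathcal L(\theta).$$
For $i\in S$, we have $\tilde p_i-p_i=p_i(e^{-z_i}-1)=-p_i^*z_i+\mathcal E$. For $i\notin S$, we have $q_i\ge\gamma+c$ near $u^*$, while $F(\theta)\le r^L(\gamma+O(\epsilon))$. The mean value theorem then gives $|\tilde p_i-p_i|\le Cr^Le^{-cr^L}\|\delta\|=\mathcal E$. Therefore
$$\tilde g-g=H\xi-J^TPz+\mathcal E.\tag{A.5}$$

*Slow variable.* We have $\delta_{t+1}=(r/r_{t+1})(\delta+h(\tilde g-g))$ and $r/r_{t+1}=1-h(a+O(\epsilon))$. Projection onto $T$ annihilates the range of $J^T$, so
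$$\xi_{t+1}=\xi+h(A\xi+\mathcal E).\tag{A.6}$$

*Fast variable.* The quotient $\psi_i(u,g,h)=(q_i(u+hg)-q_i(u))/h$ is a polynomial, and
$$z_{t+1,i}-z_i=\kappa\big[\psi_i(u+\delta,\tilde g,h)-\psi_i(u,g,h)\big].$$
Both arguments are within $O(\epsilon)$ of $(u^*,au^*,0)$. At that point $\nabla_g\psi_i=\nabla q_i(u^*)$ and, by homogeneity, $\nabla_u\psi_i=a(L-1)\nabla q_i(u^*)$. Since $J\delta=\mathcal E$, equation (A.5) gives
$$z_{t+1}=z+\kappa(-Qz+JH\xi+\mathcal E).\tag{A.7}$$

*Invariance of the cone.* For small $\epsilon$, (A.6) implies
$$\|\xi^-_{t+1}\|\le(1+\alpha h/2)\|\xi^+\|\le\|\xi^+_{t+1}\|,$$
and (A.7) implies
$$\|z_{t+1}\|\le(1-\kappa\mu)M\|\xi^+\|+\kappa(2\|JH\|+1)\|\xi^+\|=M\|\xi^+\|=O(\epsilon).$$
So (A.4) persists. If it held at time $s$, then $\sum h_t=\infty$ would force $\|\xi_t^+\|\to\infty$, contradicting $\delta_t=O(\epsilon)$. Hence no pair of points of $\mathcal B_s$ satisfies (A.4).

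*Measure.* Fix $\theta\in\mathcal B_s$ and a unit vector $e\in T_+$. The matrix $(\langle\nabla q_i(\theta/\|\theta\|),\nabla q_j(u^*)\rangle)_{i,j\in S}$ is close to $JJ^T$, so it is invertible. There is therefore $e'\in e+T^\perp$ orthogonal to all $\nabla q_i(\theta)$, $i\in S$. For $\theta'=\theta+b\zeta$,
$$\xi^\pm=b\,\mathrm{pr}_{T_\pm}\zeta/\|\theta\|,\qquad z_i=b\langle\nabla q_i(\theta),\zeta-e'\rangle+O_\theta(b^2).$$
Thus (A.4) holds for all $\zeta$ in a small ball about $e'$ and all small $b>0$. The closed set $\mathcal B_s$ consequently misses an open truncated cone with vertex at each of its points. It has no point of density one, so it is null by Lebesgue's density theorem. ∎

*Proof of Theorem 5.3.* Lemmas A.2 and A.3 give the first two claims. For the third, we may assume that a saddle exists.

Each update map $\theta\mapsto\theta-\eta_t\nabla\mathcal L(\theta)$ is analytic, and its Jacobian tends to $I$ along the ray through a saddle. It is therefore a local diffeomorphism off a closed null set. Hence *preimages of null sets under the update maps are null*.

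Lemma A.4 assigns an open neighborhood to each normalized saddle $(u^*,p^*)$, and countably many of these neighborhoods cover all such pairs. By Lemmas A.1–A.3, a fitting run converging in direction to a saddle has $\theta_s\in\mathcal B_s$ for one of these neighborhoods and some $s$. Its initialization lies in a countable union of null sets. ∎

### A.3 Generic data

We return to $q_i=\langle X_i,\mathcal P(\cdot)\rangle$ and record three standard facts about $\mathcal A$.

*Polar decomposition.* Any real function of a symmetric element of $\mathcal A$ is a polynomial in that element, so it lies in $\mathcal A$. Every $B\in\mathcal A$ equals $O|B|$ for some orthogonal $O\in\mathcal A$. This is clear for invertible $B$. In general, apply it to $B+sI$ and take a subsequential limit as $s\to0$.

*Rank strata.* The set $\mathcal M_k$ of rank-$k$ elements is a submanifold of $\mathcal A$, whose components may have different dimensions. To see this near $B$, multiply by $O^T$ to reduce to $B\succeq0$. Let $\Pi$ project onto the range of $B$, and let $\Pi'=I-\Pi$. A nearby $Y$ has rank $k$ exactly when
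$$\Pi'Y\Pi'=\Pi'Y(\Pi Y\Pi)^{-1}Y\Pi',$$
with the inverse taken in $\Pi\mathcal A\Pi$. This equation describes a graph. Write $T_B$ for the tangent space at $B$.

*Balanced lift.* Define
$$\sigma(B)=\big(|B|^{1/L},\dots,|B|^{1/L},\,B|B|^{1/L-1}\big),$$
where powers are taken to vanish on the kernel. On $\mathcal M_k$ the nonzero singular values stay locally away from zero, so $\sigma$ and $\Phi$ are smooth there. We have
$$\mathcal P(\sigma(B))=B,\qquad\tfrac12\|\sigma(B)\|^2=\Phi(B),\qquad\Phi(\mathcal P(\theta))\le\tfrac12\|\theta\|^2.\tag{A.8}$$
The inequality follows from AM–GM and Horn's inequality for singular values, $\sum_js_j(W_L\cdots W_1)^{2/L}\le\sum_j\prod_ls_j(W_l)^{2/L}$.

A *gauge transformation* is a map $W_l\mapsto O_l^TW_lO_{l-1}$, with orthogonal $O_l\in\mathcal A$ and $O_0=O_L=I$. It is a linear isometry preserving $\mathcal P$. It therefore preserves KKT points, regularity and (5). Call $\theta$ *balanced* if $W_{l+1}^TW_{l+1}=W_lW_l^T$ for all $l<L$.

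**Lemma A.5.** *Every KKT point is balanced. Every balanced $\theta$ is gauge equivalent to $\sigma(\mathcal P(\theta))$.*

*Proof.* For any $Z\in\mathcal A$, the gradient of $\langle Z,\mathcal P\rangle$ in $W_l$ is $\nabla_l=(W_L\cdots W_{l+1})^TZ(W_{l-1}\cdots W_1)^T$. Hence
$$W_{l+1}^T\nabla_{l+1}=\nabla_lW_l^T.\tag{A.9}$$
At a KKT point, $W_l=\nabla_l$ for $Z=\sum\lambda_iX_i$, which gives balance.

If $\theta$ is balanced, write $W_1=O_1R$ with $R=|W_1|$. Given $W_lO_{l-1}=O_lR$, balance gives $|W_{l+1}O_l|=R$. So $W_{l+1}O_l$ is again an orthogonal element times $R$. This brings $\theta$ to the form $(R,\dots,R,OR)=\sigma(OR^L)$. ∎

**Lemma A.6.** *For almost every $(X_1,\dots,X_n)$, the following hold.*

- *(a) All KKT points of (4) are regular, and they have finitely many distinct predictors.*
- *(b) Let a KKT point have predictor $B\in\mathcal M_k$, and put $Z=\sum_{i\in S}\lambda_iX_i$. Then $B$ is a critical point of $\ell=(\Phi-\langle Z,\cdot\rangle)|_{\mathcal M_k}$, and the Hessian of $\ell$ is nondegenerate on $T_B^0=\{V\in T_B:\langle X_i,V\rangle=0\ \forall i\in S\}$.*
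- *(c) At every balanced $\theta\ne0$, the gradients $\nabla q_i(\theta)$ with $q_i(\theta)=0$ are linearly independent.*

*Proof.* We use the parametric form of Sard's theorem: if $0$ is a regular value of a smooth map $\Psi(\cdot\,;\cdot)$, then it is a regular value of $\Psi(\cdot\,;X)$ for almost every $X$.

Fix $k\ge1$, a nonempty $S\subset[n]$, and one of countably many charts covering $\mathcal M_k$. Let $\Psi(B,\lambda;X_S)$ be the differential in $(B,\lambda)$ of
$$\Phi(B)-\sum_{i\in S}\lambda_i(\langle X_i,B\rangle-1).$$
At a zero of $\Psi$ we have $\langle X_i,B\rangle=1$ for $i\in S$. Also $\lambda\ne0$, since $B\in T_B$ and $d\Phi_B(B)>0$.

Suppose $(V,m)\in T_B\times\mathbb R^S$ annihilates the range of $d\Psi$ at such a zero. Varying $\lambda_i$ gives $\langle X_i,V\rangle=0$, and varying $X_i$ gives $\lambda_iV+m_iB=0$. Pairing the second equation with $X_i$ gives $m_i=0$, and then $V=0$. So $0$ is a regular value.

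For almost every $X_S$, the Hessian in $(B,\lambda)$ is therefore nonsingular at all zeros. This has three consequences.

1. The zeros are isolated, hence countable.
2. The functionals $\langle X_i,\cdot\rangle$, $i\in S$, are independent on $T_B$. A dependence $m$ would give a kernel vector $(0,m)$.
3. The Hessian of $\ell$ is nondegenerate on $T_B^0$. It would map a degenerate direction $V$ into the span of those functionals, giving a kernel vector $(V,m)$.

The zeros do not depend on $X_j$ for $j\notin S$. By countability and Fubini's theorem, we may also assume that $\langle X_j,B\rangle\ne1$ at every zero, for all $j\notin S$.

Now take a KKT point, which we may assume is $\sigma(B)$, and let $S$ be the support of a multiplier $\lambda$. By (A.8),
$$\ell=\Big(\tfrac12\|\cdot\|^2-\sum_{i\in S}\lambda_iq_i\Big)\circ\sigma,\qquad q_i\circ\sigma=\langle X_i,\cdot\rangle.\tag{A.10}$$
So $(B,\lambda)$ is a zero of $\Psi$. It follows that $S$ is the whole active set and, by consequence 2 and (A.10), that the active gradients are independent. This proves regularity and (b). The KKT predictors form a countable semialgebraic set, which must be finite.

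For (c), the map $(B,X_S)\mapsto(\langle X_i,B\rangle)_{i\in S}$ is a submersion on $\mathcal M_k\times\mathcal A^S$, because $B\ne0$. Apply Sard's theorem at the value $0$, followed by Lemma A.5 and the second identity in (A.10). ∎

From now on the data are separable and satisfy Lemma A.6.

### A.4 Proof of Theorem 5.2

**Lemma A.7.** *The following are equivalent for $B\in\mathcal A$:*

- *(i) $B$ is a local minimizer of (2);*
- *(ii) $B$ is the predictor of a KKT point satisfying (5);*
- *(iii) $B$ is a strict local minimizer of (2).*

*If $L=2$, they imply that $B$ is the unique global minimizer.*

*Proof.* Clearly (iii) implies (i). If (i) holds, (A.8) shows that $\sigma(B)$ locally minimizes (4). Active constraints satisfy $\langle\nabla q_i(\theta),\theta\rangle=L>0$, so the Mangasarian–Fromovitz condition holds and $\sigma(B)$ is a KKT point. It is regular, so it satisfies the necessary condition (5). This proves (ii).

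Now assume (ii). By Lemma A.5 we may take the KKT point to be $\sigma(B)$. Let $k=\operatorname{rank}B$.

*Case $L\ge3$.* By (A.10), $d\sigma$ maps $T_B^0$ into the subspace in (5), and the Hessian of $\ell$ is positive semidefinite on $T_B^0$. By Lemma A.6(b), it is positive definite there. Adding a large multiple of $\sum_{i\in S}\langle X_i,\cdot\rangle^2$ makes it positive definite on all of $T_B$. Thus, for $B''\in\mathcal M_k$ near $B$,
$$\ell(B'')-\ell(B)\ge c\|B''-B\|^2-C\sum_{i\in S}\langle X_i,B''-B\rangle^2.$$

Let $B'$ be feasible and near $B$. Write $B'=B''+N$, where $B''$ keeps the $k$ largest singular values. The corresponding spectral projection of $|B'|$ lies in $\mathcal A$, so $B''\in\mathcal M_k$. Moreover $\Phi(B')=\Phi(B'')+\Phi(N)$, and $N\to0$ as $B'\to B$.

For $i\in S$, put $s_i=\langle X_i,B'\rangle-1\ge0$, so that $\langle X_i,B''-B\rangle=s_i-\langle X_i,N\rangle$. Then
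$$\Phi(B')-\Phi(B)\ge c\|B''-B\|^2+\sum_{i\in S}(\lambda_is_i-Cs_i^2)+\Phi(N)-C\|N\|.$$
Here $\lambda_i>0$, and $\Phi(N)\ge c\|N\|^{2/L}$ with $2/L<1$. The right side is therefore positive for $B'\ne B$ close enough to $B$.

*Case $L=2$.* Write $\sigma(B)=(R,OR)$ and $Y=O^TZ$, and let $\Pi$ project onto the range of $R$. The KKT equations read $R=RY=YR$. Hence $Y=\Pi+Y_0$ with $\Pi Y_0=Y_0\Pi=0$.

Suppose $s=\|Y_0\|^{(S)}_\infty>0$, and let $\Pi_0$ be the spectral projection of $|Y_0|$ at $s$. Take $\zeta=(\zeta_1,\zeta_2)=(\Pi_0,\,OY_0\Pi_0/s)$. Since $\Pi_0R=R\Pi_0=0$, we have $d\mathcal P(\zeta)=0$, so (5) applies:
$$2s\,\tau(\Pi_0)=2\langle Z,\zeta_2\zeta_1\rangle\le\|\zeta\|^2=2\tau(\Pi_0).$$
Thus $s\le1$, and in all cases $\|Z\|^{(S)}_\infty\le1$. Every feasible $B'$ now satisfies
$$\Phi(B')=\tau(|B'|)\ge\langle Z,B'\rangle\ge\sum_i\lambda_i=\langle Z,B\rangle=\tau(R^2)=\Phi(B).$$
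So $B$ is a global minimizer. The set of global minimizers is convex, and it is finite by (i)$\Rightarrow$(ii) and Lemma A.6(a). It is therefore $\{B\}$. ∎

*Proof of parts 1 and 2.* All KKT points are regular. By Lemmas A.1–A.3, the loss vanishes, $u_t\to u^*$, and $\pi(\beta^\infty)=\mathcal P(\gamma^{-1/L}u^*)$. The negative gradient in $\beta$, divided by the loss, corresponds to $\sum_ip_{t,i}X_i$. This converges to $\sum_ip_i^*X_i$, which is nonzero by separability. This proves part 1. Part 2 follows from Theorem 5.3 and Lemma A.7. ∎

*Proof of part 3.* Finiteness follows from Lemmas A.6(a) and A.7. Let $B$ be a local minimizer, which is necessarily strict. Choose $\delta,c_1>0$ with two properties: no other KKT predictor lies within $2\delta$ of $B$, and $\Phi\ge\Phi(B)+c_1$ at feasible points whose distance from $B$ lies in $[\delta,2\delta]$.

Start a run in $\Omega_\epsilon$, with $\epsilon\le\epsilon_0$. The points $B_t=\mathcal P(u_t)/\min_iq_i(u_t)$ are feasible. By (A.8), (A.1) and Lemma A.1,
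$$\Phi(B_t)\le\tfrac12\gamma_t^{-2/L}\le\tfrac12\big(e^{-C_0\epsilon}\gamma_0\big)^{-2/L}.$$
Also $\|B_{t+1}-B_t\|\le C\epsilon$, where $C$ is uniform as long as $\gamma_0$ is bounded away from zero.

For $\theta_0=s\,\sigma(B)$ we have $B_0=B$. As $s\to\infty$, this point enters every $\Omega_\epsilon$, and $\frac12\gamma_0^{-2/L}\to\Phi(B)$. Take $\epsilon$ small and then $s$ large. On an open neighborhood of $s\,\sigma(B)$ we obtain, for all $t$,
$$\|B_0-B\|<\delta,\qquad\|B_{t+1}-B_t\|<\delta,\qquad\Phi(B_t)<\Phi(B)+c_1.$$
By induction, $B_t$ stays within $\delta$ of $B$. Its limit is a KKT predictor, so it equals $B$. ∎

*Proof of part 4.* Let $B=O|B|$ be a local minimizer, and let $\Pi$ project onto the range of $|B|$. Let $\mathcal H$ be the space of symmetric elements of $\Pi\mathcal A\Pi$.

If $\dim\mathcal H>n$, some nonzero $V\in\mathcal H$ has $\langle X_i,OV\rangle=0$ for all $i$. The points $O(|B|+sV)$ are then feasible. For small $|s|$ their objective is $\frac L2\tau((|B|+sV)^{2/L})$, which is concave in $s$. This contradicts strict local minimality, so $\dim\mathcal H\le n$.

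As an algebra with involution, $\mathbb R[G]$ is a direct sum of the following blocks, each with the conjugate transpose.

| Type of irrep | Block | Contribution to $\dim\mathcal H$ |
|---|---|---|
| real | $M_{d_\rho}(\mathbb R)$ | $k_\rho(k_\rho+1)/2$ |
| complex pair $\{\rho,\bar\rho\}$ | $M_{d_\rho}(\mathbb C)$ | $k_\rho^2$ |
| quaternionic | $M_{d_\rho/2}(\mathbb H)$ | $k_\rho(k_\rho-1)/2$ |

The contributions are the dimensions of the spaces of Hermitian matrices of sizes $k_\rho$, $k_\rho$ and $k_\rho/2$. Thus $2\dim\mathcal H=\sum_\rho k_\rho(k_\rho+\nu_\rho)$. The first inequality in (3) holds because $k_\rho$ is even in the quaternionic case. ∎

### A.5 Proof of Theorem 5.4

The gradient flow $\dot\theta=-\nabla\mathcal L$ exists for all time, since $\|\theta(t)-\theta(0)\|^2\le t\,\mathcal L(\theta(0))$. By (A.9), it conserves each matrix $W_{l+1}^TW_{l+1}-W_lW_l^T$. In this subsection $Z=\sum_ie^{-q_i}X_i$. Pairing with a separator shows that $\|Z\|\ge c\mathcal L$.

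**Lemma A.8.** *Let $K$ be compact, and suppose that the flow from each point of $K$ reaches $\mathcal L<1$. Then there is $\eta_*>0$ such that all runs from $K$ with admissible steps $\eta_t\le\eta_*$ fit.*

*Proof.* Use the notation of A.1 along the flow. Once $F>0$, we have $\|g_t\|\ge a_t\ge L\gamma_t$, so
$$\tfrac d{dt}\log\gamma_t=\mathcal L\,r_t^{L-2}\big(\|g_t\|^2/\gamma_t-La_t\big)\ge0 .$$
The norm $r_t$ also increases. Hence $\dot F=e^{-F}r_t^{2L-2}\|g_t\|^2\ge ce^{-F}$, so $F\to\infty$ while $r_t^L=O(F)$. The flow therefore enters the open set $\Omega_{\epsilon_0}$, where $\epsilon_0$ is taken for $\bar\eta=1$.

Euler's method converges on bounded time intervals, locally uniformly in the initial point. By compactness, all runs from $K$ with sufficiently small admissible steps enter $\Omega_{\epsilon_0}$. Lemma A.1 concludes. ∎

*Proof of part 2.* By Lemma A.8 it suffices to show that $\|\nabla\mathcal L\|\ge c\mathcal L$ along each flow line from $U$, since then $\dot{\mathcal L}\le-c^2\mathcal L^2$.

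In case (a), conservation keeps the singular values of $W_2,\dots,W_L$ bounded away from zero. So $\|\nabla\mathcal L\|\ge\|(W_L\cdots W_2)^TZ\|\ge c\mathcal L$.

In case (b), the differences $|\widehat w_l(\chi)|^2-|\widehat w_j(\chi)|^2$, $l\ne j$, are conserved and nonzero. For each $\chi$, all but one of the $L$ moduli therefore stay bounded away from zero. Write $Z=\pi(z)$. By Plancherel's formula,
$$\|\nabla\mathcal L\|^2\ge\frac1{|G|}\sum_\chi|\widehat z(\chi)|^2\sum_l\prod_{j\ne l}|\widehat w_j(\chi)|^2\ge c\sum_\chi|\widehat z(\chi)|^2.$$
A predictor constant on the cosets of $[G,G]$ has Fourier support in the one-dimensional irreps. Pairing $z$ with such a separator bounds the last sum below by $c\mathcal L^2$. ∎

*Proof of part 1.* Let $D=W_2^TW_2-W_1W_1^T$. Choose $b\ge1$ such that $\mathcal L\le b$ and $\|D\|\le b$ on $K$.

*Large gradients at large norm.* We claim that there is $m_1>\sup_K\|\theta\|$ such that
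$$\|\theta\|\ge m_1,\quad\tfrac12\le\mathcal L\le b,\quad\|D\|\le b+1\quad\Longrightarrow\quad\|\nabla\mathcal L\|\ge1.\tag{A.11}$$
Otherwise, take counterexamples with $\|\theta\|\to\infty$ and $\theta/\|\theta\|\to u$. Then $u$ is balanced, and $q_i(u)\ge0$ for all $i$. The indices with $q_i(u)>0$ contribute $o(1)$ to both the loss and its gradient. The others carry loss at least $\frac12-o(1)$, and their gradients at $u$ are independent by Lemma A.6(c). Hence $\|\nabla\mathcal L\|\ge c\|\theta\|-o(1)$, a contradiction.

*Confinement.* Let $m_2=m_1+1+2b$. Choose $\eta_*$ so that, for $\eta\le\eta_*$ and $\|\theta\|\le m_2$, we have $\eta\|\nabla^2\mathcal L\|<1$, and a step has length at most $1$ and lowers the loss by at least $\frac\eta2\|\nabla\mathcal L\|^2$. While a run from $K$ stays in this ball, $\sum_t\eta\|\nabla\mathcal L(\theta_t)\|^2\le2b$.

By (A.9), a step changes $D$ by at most $C\eta^2\|\nabla\mathcal L\|^2$. After decreasing $\eta_*$, the total change is at most $1$. As long as $\mathcal L\ge\frac12$, (A.11) shows that the steps taken from points of norm at least $m_1$ have total length at most $2b$. By induction, the run stays in the ball of radius $m_2$ up to and including the first time that $\mathcal L<\frac12$.

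If that time is finite, apply Lemma A.8 to the compact set $\{\|\theta\|\le m_2,\ \mathcal L\le\frac12\}$. After one more decrease of $\eta_*$, the run fits.

*The remaining runs are exceptional.* Otherwise the run is bounded and satisfies the descent inequality at every step. Since $\mathcal L$ is analytic, such a sequence converges to a critical point (Absil et al., 2005). There $ZW_1^T=0$ and $Z\ne0$. Write $W_1=O|W_1|$, so that $Z|W_1|=0$, and take $\zeta=(sO,ZO^T)$. Then
$$\nabla^2\mathcal L[\zeta,\zeta]=s^2\sum_ie^{-q_i}\langle X_i,W_2O\rangle^2-2s\|Z\|^2,$$
which is negative for small $s>0$.

The Jacobian of the update at this fixed point is thus invertible and has an eigenvalue greater than $1$. By the center-stable manifold theorem (see Lee et al., 2019), the orbits that remain in a small neighborhood of it lie in a submanifold of positive codimension. Countably many such neighborhoods cover the critical points in the ball, and preimages of null sets under the update are null, as in A.2. These runs therefore start in a null set.

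So almost every initialization in $K$ fits, and Theorem 5.2(2) identifies the limit. ∎
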